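# Sharp convergence conditions and rates for the modified augmented Lagrange multiplier algorithm for Toeplitz matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Wang, Li and Wang for the modified augmented Lagrange multiplier (MALM) algorithm assumes that the penalties satisfy $\mu_k\to\infty$ and $\sum\mu_k^{-1}=\infty$, and gives no rate. For every nondecreasing penalty sequence we prove an explicit bound on the objective error of the last iterate, with its observed diagonals restored. For $n\times n$ matrices, $N$ steps and initial distance at most $R$ from the solution set, a suitable constant penalty gives an error of at most $R\sqrt{8n/N}$. When $3\mid n$, no penalties fixed in advance improve this worst-case bound by more than an absolute factor. For penalties fixed in advance, the two conditions above are necessary and sufficient for the iterates to approach the solution set of every problem. If the penalties are also nondecreasing, the iterates converge to one solution even when there are many. The original adaptive penalty rule, run without termination, never satisfies the second condition. It nevertheless converges linearly to an exact solution whenever the minimum is sharp with modulus larger than the tolerance of the rule.

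**Keywords** Toeplitz matrix · Matrix completion · Augmented Lagrange multiplier · Last iterate · Rate of convergence

**Mathematics Subject Classification** 15A83 · 15B05 · 65K05 · 90C25

## 1 Introduction

Matrix completion asks for a matrix of low rank that agrees with a given set of entries. Candès and Recht [5] showed that such a matrix can often be found by minimizing the nuclear norm. The singular value thresholding algorithm [4] and the augmented Lagrange multiplier (ALM) algorithm [13] are standard methods for this minimization.

In signal processing and system identification the unknown matrix is frequently Toeplitz or Hankel [6, 11], and whole diagonals are observed or missing. Let $\Omega\subset\{-n+1,\dots,n-1\}$ index the observed diagonals. Let $D$ be the Toeplitz matrix that holds the observations and is zero elsewhere. The problem is

$$\min\ \|A\|_*\quad\text{s.t.}\quad A\in\mathbb R^{n\times n}\text{ is Toeplitz},\quad \mathcal P_\Omega(A)=D. \tag{1}$$

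Wang, Li and Wang [18] proposed the MALM algorithm for (1). It averages the diagonals after each thresholding step of ALM, so only Toeplitz matrices need a singular value decomposition (SVD). Their main result [18, Theorem 1] states that the iterates $A_k$ converge to the solution of (1) if the penalties satisfy

$$\mu_k\to\infty,\qquad \sum_k\mu_k^{-1}=\infty. \tag{2}$$

Diagonal averaging is also used in related algorithms [17, 19], but we know of no convergence rate for MALM. Moreover, the proof in [18] takes from [13] a subgradient inclusion that averaging destroys (Example 1).

The theory of splitting methods does not fill this gap. ALM is a form of Douglas–Rachford splitting, for which last-iterate bounds [9, 14] and convergence with varying parameters [13, 15] are known. Those results concern a fixed objective. Averaging replaces the nuclear norm by a function that changes with $\mu_k$ and generally has different minimizers.

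Let $B_k$ be $A_k$ with its observed diagonals reset to the data. Let $p^*$ and $\mathcal S$ be the optimal value and the solution set of (1). Our main estimate (Theorem 1) is that, for all nondecreasing penalties and all $0\le j<N$,

$$0\le \|B_N\|_*-p^*\le\frac{\operatorname{dist}(B_j,\mathcal S)^2}{2\sum_{k=j}^{N-1}\mu_k^{-1}}+\frac{4n}{\mu_j}.$$

A suitable constant penalty then gives the rate $O(R\sqrt{n/N})$ when $\operatorname{dist}(D,\mathcal S)\le R$. For $3\mid n$, this order is optimal among all penalties fixed in advance, monotone or not (Theorem 6). We also prove the following.

* For penalties fixed in advance, (2) is necessary and sufficient for $\operatorname{dist}(A_k,\mathcal S)\to0$ on every problem. If the penalties are also nondecreasing, $\{A_k\}$ converges, with no uniqueness assumption (Theorems 2 and 5).
* For sharp minima the condition $\sum\mu_k^{-1}=\infty$ can be dropped. Geometric penalties whose initial value and ratio lie below explicit bounds give linear convergence (Theorem 3).
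* The adaptive rule of [18], run without termination, always gives $\sum\mu_k^{-1}<\infty$, so [18, Theorem 1] never applies to it. Its iterates converge to an approximate solution. They converge linearly to an exact solution if the sharpness modulus exceeds the tolerance (Theorem 4).

Two definitions are needed.

**Definition 1** (Thresholding operator [4]) If $Z=U\operatorname{diag}(\sigma_i)V^T$ is an SVD and $t>0$, then $\mathcal D_t(Z)=U\operatorname{diag}(\max\{\sigma_i-t,0\})V^T$. Equivalently, $X=\mathcal D_t(Z)$ is the unique matrix with $(Z-X)/t\in\partial\|X\|_*$.

**Definition 2** (Sharp minimum [3]) Problem (1) is *sharp with modulus* $\alpha\in(0,\sqrt n]$ if $\|B\|_*-p^*\ge\alpha\operatorname{dist}(B,\mathcal S)$ for every feasible $B$.

Section 2 recalls the algorithm and introduces the function behind an averaged step. Section 3 contains the convergence theorems, Section 4 the examples and lower bounds, and Section 5 some closing remarks.

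**Notation.** We write $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|$ for the nuclear, spectral and Frobenius norms. Distances are Frobenius distances, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The map $\mathcal P_\Omega$ keeps the diagonals in $\Omega$ and sets those in the complement $\bar\Omega$ to zero. The map $\mathcal T$ replaces each diagonal by its mean, and is the orthogonal projector onto the Toeplitz matrices [18, Theorem 2]. The orthogonal projectors

$$P_1=\mathcal P_\Omega\mathcal T,\qquad P_2=\mathcal P_{\bar\Omega}\mathcal T,\qquad P_3=\mathrm{Id}-\mathcal T$$

have mutually orthogonal ranges $\mathcal V_1,\mathcal V_2,\mathcal V_3$. The feasible set of (1) is $\mathcal F=D+\mathcal V_2$.

## 2 Algorithm

### 2.1 The MALM algorithm and its penalty rule

We state the algorithm of [18] with general penalties and without its stopping test.

**Algorithm 1** (MALM)

Step 0: Choose $\mu_0>0$ and put $Y_0=E_0=0$, $k=0$.

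Step 1: Compute $X_{k+1}=\mathcal D_{\mu_k^{-1}}(D-E_k+\mu_k^{-1}Y_k)$.

Step 2: Put $A_{k+1}=\mathcal T(X_{k+1})$ and $E_{k+1}=\mathcal P_{\bar\Omega}(D-A_{k+1}+\mu_k^{-1}Y_k)$.

Step 3: Put $Y_{k+1}=Y_k+\mu_k(D-A_{k+1}-E_{k+1})$.

Step 4: Choose $\mu_{k+1}>0$, increase $k$ by one and return to Step 1.

ALM is the same iteration with $A_{k+1}=X_{k+1}$. The penalty rule of [18] is

$$\mu_{k+1}=\begin{cases}\rho\mu_k,&\mu_k\|E_{k+1}-E_k\|<\epsilon,\\ \mu_k,&\text{otherwise},\end{cases} \tag{3}$$

where $\rho>1$ and $\epsilon>0$. In the notation of [18], $\epsilon=\epsilon_2\|D\|$. We assume (3) only in Theorem 4. Throughout,

$$t_k=\mu_k^{-1},\qquad B_k=D-E_k,\qquad \Delta_k=\|B_k\|_*-p^*,\qquad d_k=\operatorname{dist}(B_k,\mathcal S).$$

### 2.2 The function behind an averaged step

For $t>0$ and a Toeplitz matrix $A$, define

$$\varphi_t(A)=\max_{\|G\|_2\le1}\Big\{\langle G,A\rangle+\frac t2\big(n-\|P_3G\|^2\big)\Big\}. \tag{4}$$

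Up to an additive constant, this is a proximal cocomposition in the sense of Combettes and Cornejo [7, 8]. Since $\|G\|_2\le1$ implies $\|G\|\le\sqrt n$, the function $\varphi_t$ is convex and $\sqrt n$-Lipschitz, as is the nuclear norm. It is nondecreasing in $t$, and

$$\|A\|_*\le\varphi_t(A)\le\|A\|_*+nt/2. \tag{5}$$

Subgradients of $\varphi_t$ are taken in the space of Toeplitz matrices.

## 3 Convergence

The first two lemmas hold for arbitrary positive penalties.

**Lemma 1** *Let $G_{k+1}=(B_k+t_kY_k-X_{k+1})/t_k$ and $g_{k+1}=P_2G_{k+1}$. Then $B_k\in\mathcal F$, and*

$$Y_{k+1}=P_1G_{k+1},\qquad B_{k+1}=B_k-t_kg_{k+1},\qquad A_{k+1}=B_{k+1}+t_k(Y_k-Y_{k+1}), \tag{6}$$

$$X_{k+1}=A_{k+1}-t_kP_3G_{k+1},\qquad Y_{k+1}+g_{k+1}\in\partial\varphi_{t_k}(A_{k+1}). \tag{7}$$

*The norms $\|Y_k\|$ and $\|g_{k+1}\|$ are at most $\sqrt n$. The norms $\|A_{k+1}-B_k\|$ and $\|A_{k+1}-B_{k+1}\|$ are at most $2\sqrt n\,t_k$.*

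*Proof* Assume inductively that $E_k\in\mathcal V_2$ and $Y_k\in\mathcal V_1$. Applying $\mathcal T$ to $X_{k+1}=B_k+t_k(Y_k-G_{k+1})$ gives

$$A_{k+1}=B_k+t_k(Y_k-P_1G_{k+1}-g_{k+1})$$

and the first identity in (7). By Step 2, $E_{k+1}=-P_2A_{k+1}=E_k+t_kg_{k+1}$. By Step 3, $Y_{k+1}=P_1G_{k+1}$. This proves (6) and closes the induction.

By Definition 1, $G_{k+1}\in\partial\|X_{k+1}\|_*$. Thus $\|G_{k+1}\|_2\le1$, which gives the norm bounds. Also $\langle G-G_{k+1},X_{k+1}\rangle\le0$ whenever $\|G\|_2\le1$. Now $X_{k+1}$ is the gradient at $G_{k+1}$ of the concave function in (4), taken with $A=A_{k+1}$ and $t=t_k$. Hence $G_{k+1}$ attains that maximum, and $\mathcal TG_{k+1}\in\partial\varphi_{t_k}(A_{k+1})$. □

Inequality (8) below is the usual energy estimate for Douglas–Rachford steps (cf. [13, 15]), written for $\varphi_{t_k}$.

**Lemma 2** *For $B\in\mathcal F$ and $W\in\mathcal V_1$,*

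$$\begin{aligned}&2t_k\big[\varphi_{t_k}(A_{k+1})-\langle W,A_{k+1}-B_{k+1}\rangle-\varphi_{t_k}(B)\big]+\|A_{k+1}-B_k\|^2\\&\qquad\le\|B_k-B\|^2-\|B_{k+1}-B\|^2+t_k^2\big(\|Y_k-W\|^2-\|Y_{k+1}-W\|^2\big).\end{aligned} \tag{8}$$

*Furthermore,*

$$\|B_{k+1}\|_*\le\|B\|_*+\|g_{k+1}\|\,\|B_{k+1}-B\|+5nt_k, \tag{9}$$

$$d_{k+1}^2\le d_k^2-2t_k\Delta_k+3nt_k^2. \tag{10}$$

*Proof* By (7) and orthogonality, the bracket in (8) is at most

$$\langle Y_{k+1}-W,A_{k+1}-B_{k+1}\rangle+\langle g_{k+1},B_{k+1}-B\rangle.$$

Multiply by $2t_k$, insert (6), and apply $2\langle a-b,b-c\rangle=\|a-c\|^2-\|b-c\|^2-\|a-b\|^2$ to both terms. Since $\|A_{k+1}-B_k\|^2=\|B_{k+1}-B_k\|^2+t_k^2\|Y_{k+1}-Y_k\|^2$, this gives (8).

The same bound on the bracket, with $W=0$, gives (9). Here we use (5), $\varphi_{t_k}(A_{k+1})\ge\|B_{k+1}\|_*-2nt_k$ and $\langle Y_{k+1},A_{k+1}-B_{k+1}\rangle\le2nt_k$.

For (10), take $W=0$ and let $B$ be the solution nearest to $B_k$. Put $x=\|A_{k+1}-B_k\|$. The left side of (8) is at least

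$$2t_k(\Delta_k-\sqrt n\,x-nt_k/2)+x^2\ge2t_k\Delta_k-2nt_k^2.$$

The right side is at most $d_k^2-d_{k+1}^2+nt_k^2$. □

**Theorem 1** *Let $\{\mu_k\}$ be nondecreasing. For every $B\in\mathcal F$ and all $0\le j<N$,*

$$\|B_N\|_*\le\|B\|_*+\frac{\|B_j-B\|^2}{2\sum_{k=j}^{N-1}\mu_k^{-1}}+\frac{4n}{\mu_j}. \tag{11}$$

The proof uses the moving reference point of Zamani and Glineur [20]. For the subgradient method with constant steps, their exact last-iterate bound contains a logarithmic factor. None appears here, because the errors are differences of bounded multipliers and can be summed by parts.

*Proof* Put $\tau=t_j$. We first note that if $0<b_j\le\dots\le b_{k-1}$ and $\|z_i\|\le\zeta$ for all $i$, then

$$\Big\|\sum_{i=j}^{k-1}b_it_i^2(z_i-z_{i+1})\Big\|\le2\zeta\tau^2b_{k-1}. \tag{12}$$

Indeed, $t_i$ is nonincreasing, so summation by parts bounds the norm of each tail $\sum_{i=l}^{k-1}t_i^2(z_i-z_{i+1})$, $l\ge j$, by $2\zeta\tau^2$. The sum in (12) is a combination of these tails with nonnegative coefficients that add up to $b_{k-1}$.

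Let $s_N=\sqrt{2\tau}$. For $k=N-1,\dots,j$, define $s_k>s_{k+1}$ by $s_k(s_k-s_{k+1})=t_k$, and put

$$\theta_k=t_k/s_k^2=1-s_{k+1}/s_k\in(0,1).$$

Then $s_k^2-s_{k+1}^2\ge t_k$, so $s_j^2\ge\sum_{k=j}^{N-1}t_k$. Starting from $\bar A_j=\bar B_j=B$, define

$$\bar A_{k+1}=(1-\theta_k)\bar A_k+\theta_kA_{k+1},\qquad \bar B_{k+1}=(1-\theta_k)\bar B_k+\theta_kB_{k+1}.$$

Each $\bar B_k$ is feasible. By (6),

$$\frac{\bar A_k-\bar B_k}{s_k}=\sum_{i=j}^{k-1}\frac{t_i^2}{s_i^2s_{i+1}}(Y_i-Y_{i+1}),$$

and therefore (12) yields

$$\|\bar A_k-\bar B_k\|\le2\sqrt n\,\tau^2/s_k^2. \tag{13}$$

Let $\Psi_k=\varphi_{t_k}(\bar A_k)+\|B_k-\bar B_k\|^2/(2s_k^2)$. Monotonicity in $t$, convexity and (13) give

$$\varphi_{t_{k+1}}(\bar A_{k+1})-\varphi_{t_k}(\bar A_k)\le\theta_k\big[\varphi_{t_k}(A_{k+1})-\varphi_{t_k}(\bar B_k)\big]+2n\tau^2\theta_k/s_k^2.$$

Apply (8) with the reference point $\bar B_k$ and $W=0$, and divide by $2s_k^2$. Since $(B_{k+1}-\bar B_k)/s_k=(B_{k+1}-\bar B_{k+1})/s_{k+1}$, we obtain

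$$\Psi_{k+1}-\Psi_k\le2n\tau^2\,\frac{s_k-s_{k+1}}{s_k^3}+\frac{t_k^2}{2s_k^2}\big(\|Y_k\|^2-\|Y_{k+1}\|^2\big).$$

Sum over $j\le k<N$. The first terms contribute at most $2n\tau^2\int_{s_N}^\infty s^{-3}ds=n\tau/2$. The second terms contribute at most $n\tau/4$, by (12) with $z_i=\|Y_i\|^2-n/2$ and $\zeta=n/2$. Using (5) for $\Psi_j$, we get

$$\Psi_N\le\|B\|_*+\frac{\|B_j-B\|^2}{2s_j^2}+\frac54n\tau.$$

Finally, by (5) and (13),

$$\|B_N\|_*\le\varphi_{t_N}(\bar A_N)+\sqrt n\|\bar A_N-\bar B_N\|+\sqrt n\|B_N-\bar B_N\|\le\Psi_N+n\tau+\frac{ns_N^2}2=\Psi_N+2n\tau.$$

The last two displays imply (11). □

**Corollary 1** *Let $\{\mu_k\}$ be nondecreasing and $R_0=2\|D\|_*+4n/\mu_0$. Then $\{B_k\}$ is bounded and $d_k\le R_0$ for all $k$. Moreover:*

(a) *If $R>0$, $d_0\le R$ and $\mu_k\equiv\sqrt{8nN}/R$, then $\Delta_N\le R\sqrt{8n/N}$.*

(b) *If $\mu_k=\mu_0\sqrt{k+1}$, then $\Delta_N\le(\mu_0R_0^2+6n/\mu_0)/\sqrt N$ for every $N\ge1$.*

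*Proof* With $j=0$ and $B=D=B_0$, (11) gives $\|B_k\|_*\le\|D\|_*+4n/\mu_0$. Every solution has Frobenius norm at most $\|D\|_*$, so $d_k\le R_0$. Now let $B$ be the solution nearest to $B_j$, with $j=0$ for (a) and $j=\lfloor N/2\rfloor$ for (b). □

The same orders hold for $A_N$, since $\big|\|A_N\|_*-\|B_N\|_*\big|\le2n/\mu_{N-1}$.

Problem (1) can have many solutions. For $\Omega=\{0\}$ and $D=I$, every positive semidefinite completion is optimal. The next lemma rules out endless drift along $\mathcal S$, without the customary assumption $\sum\mu_k^{-2}<\infty$. Its first step, comparison with a path of minimizers of finite length, is a known device [1]. We apply it on small balls as well as on $\mathcal F$.

We use the following standard facts [2, 10].

* Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
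* The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial.
* A real semialgebraic function of $t>0$ is monotone near $0$. It either vanishes near $0$ or is asymptotic to $ct^\nu$, with $c\ne0$ and $\nu\in\mathbb Q$.

**Lemma 3** *If $\{\mu_k\}$ is nondecreasing and unbounded, then $\{A_k\}$ and $\{B_k\}$ converge to a common limit in $\mathcal F$.*

*Proof* By Lemma 1 it is enough to treat $\{B_k\}$.

*Step 1: comparison paths.* Let $\mathcal C\subset\mathcal F$ be nonempty, closed, convex and semialgebraic, and put $m_{\mathcal C}(t)=\min_{\mathcal C}\varphi_t$. Choose, semialgebraically in $t$, a minimizer $B_{\mathcal C}(t)$ and a subgradient $H(t)$ of $\varphi_t$ there such that $\langle H(t),B-B_{\mathcal C}(t)\rangle\ge0$ for all $B\in\mathcal C$. Put $W_{\mathcal C}(t)=P_1H(t)$. The subgradient inequality shows that

$$\varphi_{t_k}(A_{k+1})-\langle W_{\mathcal C}(t_k),A_{k+1}-B_{k+1}\rangle\ge m_{\mathcal C}(t_k)\quad\text{if }B_{k+1}\in\mathcal C. \tag{14}$$

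By (5) and the Lipschitz bound, both paths are bounded as $t\downarrow0$. Their coordinates are monotone near $0$. Hence their increments along $\{t_k\}$ are absolutely summable, and $B_{\mathcal C}(t)$ tends to some $B_{\mathcal C}^0\in\mathcal C$.

For two such sets $\mathcal C,\mathcal C'$, put

$$\Phi_k=\|B_k-B_{\mathcal C'}(t_k)\|^2+t_k^2\|Y_k-W_{\mathcal C}(t_k)\|^2.$$

If $B_{k+1}\in\mathcal C$, then (8), (14) and $t_{k+1}\le t_k$ give

$$\Phi_{k+1}\le\Phi_k+2t_k\big(m_{\mathcal C'}(t_k)-m_{\mathcal C}(t_k)\big)+\xi_k.$$

Here $\xi_k$ is a constant times the sum of the norms of the two path increments, because $\{B_k\}$ and $\{Y_k\}$ are bounded. So $\sum\xi_k<\infty$. Consequently, if $B_{a+1},\dots,B_b\in\mathcal C$, then

$$\|B_b-B_{\mathcal C'}^0\|^2\le\|B_a-B_{\mathcal C'}^0\|^2+2\sum_{k=a}^{b-1}t_k\big(m_{\mathcal C'}(t_k)-m_{\mathcal C}(t_k)\big)+o(1) \tag{15}$$

as $a\to\infty$, uniformly in $b>a$. Taking $\mathcal C=\mathcal C'=\mathcal F$ shows that $\|B_k-B_{\mathcal F}^0\|$ converges.

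*Step 2: comparison of two balls.* Let $\hat B$ be a cluster point of $\{B_k\}$. For $r>0$ put

$$\mathcal C_r=\{B\in\mathcal F:\|B-\hat B\|\le r\},\qquad e(r,t)=m_{\mathcal C_r}(t)-m_{\mathcal F}(t)\ge0.$$

The function $e$ is semialgebraic and nonincreasing in $r$. Let $\nu(r)$ be the exponent of $e(r,\cdot)$ at $0$, with $\nu(r)=\infty$ if this function vanishes near $0$. Then $\nu$ is nondecreasing.

There is a nontrivial polynomial relation $\sum_{i,l}c_{il}(r)t^ie(r,t)^l=0$. For all but finitely many $r$, some $c_{il}(r)$ is nonzero. If also $\nu(r)<\infty$, two different terms must have the same order in $t$, so $\nu(r)=(i-i')/(l'-l)$ for two of the index pairs. Thus $\nu$ takes finitely many values, and it is constant on some interval $(0,r_0)$. For each $r<r_0/4$ there is therefore a constant $L$ with

$$e(r,t)\le L\,e(4r,t)\quad\text{for all small }t>0. \tag{16}$$

*Step 3: no excursions.* Suppose $B_k\not\to\hat B$. Fix $r<r_0/4$ such that $B_k\notin\mathcal C_{4r}$ infinitely often. Let $a\to\infty$ through indices with $B_a\to\hat B$. Let $b+1$ be the first index after $a$ with $B_{b+1}\notin\mathcal C_{4r}$. Since $\|B_{k+1}-B_k\|\to0$, we have $\|B_b-\hat B\|\to4r$.

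Apply (15) with $\mathcal C=\mathcal C_{4r}$ and $\mathcal C'=\mathcal F$. As $\|B_k-B_{\mathcal F}^0\|$ converges, we get $\sum_{k=a}^{b-1}t_ke(4r,t_k)\to0$. By (16), also $\sum_{k=a}^{b-1}t_ke(r,t_k)\to0$. Now apply (15) with $\mathcal C=\mathcal F$ and $\mathcal C'=\mathcal C_r$. Since $\|B_{\mathcal C_r}^0-\hat B\|\le r$, it gives $9r^2\le r^2$ in the limit, a contradiction. □

**Theorem 2** *If positive penalties satisfy (2), then $\operatorname{dist}(A_k,\mathcal S)\to0$. If they are also nondecreasing, then $\{A_k\}$ converges to a solution of (1), whether or not the solution is unique.*

*Proof* We apply the classical argument for subgradient methods [16] to (10). Fix $\delta>0$. By coercivity and continuity there is $\kappa>0$ such that $d_k\ge\delta$ implies $\Delta_k\ge\kappa$. For large $k$ we have $3nt_k\le\kappa$ and $\sqrt n\,t_k\le\delta$. Then $d_k\ge\delta$ implies $d_{k+1}^2\le d_k^2-\kappa t_k$, while $d_k<\delta$ implies $d_{k+1}<2\delta$.

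Since $\sum t_k=\infty$, the second case occurs for some large $k$, and $d_k<2\delta$ from then on. So $d_k\to0$, and Lemma 1 gives the first assertion. The second follows from Lemma 3. □

For sharp problems, Goffin's argument for geometric step sizes [12] removes the second condition in (2).

**Theorem 3** *Let (1) be sharp with modulus $\alpha$, and put $q=(1-\alpha^2/(3n))^{1/2}$. If $\mu_0\|D\|_2\le3$ and $\mu_{k+1}\le\mu_k/q$ for all $k$, then*

$$d_k\le\frac{3n}{\alpha\mu_k}\quad\text{for all }k.$$

*In particular, if $\mu_0\|D\|_2\le3$ and $\mu_k=\mu_0\rho^k$ with $1<\rho\le1/q$, then $\|A_k-A_\infty\|=O(\rho^{-k})$ for some $A_\infty\in\mathcal S$.*

*Proof* Put $K=3n/\alpha$, so that $K^2\ge9n$. We have $\alpha d_0\le\|D\|_*\le n\|D\|_2\le3nt_0$, that is, $d_0\le Kt_0$. If $x=d_k/t_k\in[0,K]$, then (10) and convexity in $x$ give

$$d_{k+1}^2/t_k^2\le x^2-2\alpha x+3n\le\max\{3n,K^2-3n\}=q^2K^2.$$

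Hence $d_{k+1}\le Kqt_k\le Kt_{k+1}$.

Whenever $\sum t_k<\infty$, Lemma 1 shows that $A_k$ and $B_k$ have a common limit $A_\infty\in\mathcal F$, with

$$\|A_k-A_\infty\|\le2\sqrt n\,t_{k-1}+\sqrt n\sum_{i\ge k}t_i. \tag{17}$$

This gives the last assertion. □

**Remark 1** The usual choice $\mu_0=1/\|D\|_2$ [13] is allowed in Theorem 3. Sharpness follows from the standard certificate for exact recovery [5], as follows. Let $M\in\mathcal F$ have compact SVD $U\Sigma V^T$, and put $\Pi(H)=(I-UU^T)H(I-VV^T)$. Suppose that $\Pi$ is injective on $\mathcal V_2$, and that $P_2(UV^T+W)=0$ for some $W=\Pi(W)$ with $\|W\|_2<1$. Then for $H\in\mathcal V_2$,

$$\|M+H\|_*-\|M\|_*\ge\langle UV^T,H\rangle+\|\Pi(H)\|_*\ge(1-\|W\|_2)\|\Pi(H)\|_*.$$

The right side is a norm on $\mathcal V_2$, so (1) is sharp and $\mathcal S=\{M\}$.

We turn to rule (3). By (6), its test reads $\|g_{k+1}\|<\epsilon$.

**Lemma 4** *Let $a<b$. Suppose that $t_k=t$ for $a\le k<b$ and $\|g_{k+1}\|\ge\epsilon$ for $a\le k<b-1$. Then*

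$$(b-a)t\le\frac2{\epsilon^2}(\Delta_a-\Delta_b)+K_0t,\qquad K_0=3+\frac{9n}{\epsilon^2}+\frac{4n^2}{\epsilon^4}.$$

*Proof* Put $z_{k+1}=g_{k+1}+Y_{k+1}-Y_k$ and $h_k=Y_{k+1}-2Y_k+Y_{k-1}$. For $a<k<b$, (6) gives $A_k-A_{k+1}=t(g_{k+1}+h_k)$. By (7) and monotonicity of $\partial\varphi_t$,

$$\langle z_{k+1}-z_k,z_{k+1}\rangle=\langle g_{k+1}-g_k,g_{k+1}\rangle+\langle Y_{k+1}-Y_k,h_k\rangle\le0.$$

This is the familiar monotonicity of the Douglas–Rachford residual [9]. It implies

$$\|h_k\|^2\le\|z_{k+1}-z_k\|^2\le\|z_k\|^2-\|z_{k+1}\|^2,$$

so $\sum_{a<k<b}\|h_k\|^2\le\|z_{a+1}\|^2\le4n$. Again by (7),

$$\varphi_t(A_k)-\varphi_t(A_{k+1})\ge t\big(\|g_{k+1}\|^2-\sqrt n\|h_k\|\big)\ge t\Big(\|g_{k+1}\|^2-\frac{\epsilon^2}2-\frac{n\|h_k\|^2}{2\epsilon^2}\Big).$$

Sum over $a<k<b$. All terms except possibly the last have $\|g_{k+1}\|\ge\epsilon$, so

$$\varphi_t(A_{a+1})-\varphi_t(A_b)\ge t\Big(\frac{(b-a-3)\epsilon^2}2-\frac{2n^2}{\epsilon^2}\Big).$$

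By (5) and Lemma 1, the left side is at most $\Delta_a-\Delta_b+9nt/2$. □

**Theorem 4** *Let the penalties be generated by (3), with any $\mu_0>0$, $\rho>1$ and $\epsilon>0$.*

(a) *For every problem (1), $\sum_k\mu_k^{-1}<\infty$.*

(b) *The sequence $\{A_k\}$ converges to some $A_\infty\in\mathcal F$, and $\|A_\infty\|_*-p^*\le\epsilon\operatorname{dist}(A_\infty,\mathcal S)$.*

(c) *If (1) is sharp with modulus $\alpha>\epsilon$, then $A_\infty\in\mathcal S$ and $\|A_k-A_\infty\|=O(\rho^{-k/K_1})$, where*

$$K_1=K_0+\frac{10n\rho\alpha}{\epsilon^2(\alpha-\epsilon)}.$$

(d) *Suppose instead that (3) uses a tolerance $\epsilon_i>0$ while $\mu_k=\rho^i\mu_0$, with $\epsilon_i\to0$. Then $\{A_k\}$ converges to a solution for every problem (1).*

*Proof* Call the set of indices with $\mu_k=\rho^i\mu_0$ stage $i$, and let $k_i$ be its first index. Lemma 4 applies to every initial segment of a stage. Since $\Delta_b\ge0$, every stage is finite. Summing Lemma 4 over the stages gives

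$$\sum_kt_k\le\frac{2\Delta_0}{\epsilon^2}+\frac{K_0t_0\rho}{\rho-1},$$

which is (a).

Convergence now follows from (17). Since $\|g_{k_i}\|<\epsilon$ for $i\ge1$, passing to the limit in (9) along $k=k_i-1$ gives $\|A_\infty\|_*\le\|B\|_*+\epsilon\|A_\infty-B\|$ for all $B\in\mathcal F$. This proves (b).

Under the hypothesis of (c), part (b) forces $A_\infty\in\mathcal S$. For $k=k_i$ with $i\ge1$, (9) gives

$$\Delta_k\le\epsilon d_k+5n\rho t_k\le\frac\epsilon\alpha\Delta_k+5n\rho t_k.$$

Hence $\Delta_k\le5n\rho\alpha t_k/(\alpha-\epsilon)$. By Lemma 4, stage $i$ has at most $K_1$ indices. So $t_k=O(\rho^{-k/K_1})$, and (17) proves (c).

In (d), Lemma 4 still shows that every stage is finite. Thus $\mu_k\uparrow\infty$, and Lemma 3 gives convergence. Since $g_{k_i}\to0$, the limit is optimal by (9). □

## 4 Examples and lower bounds

We first show why the proof in [18] had to be replaced. We then show that (2) and the rate in Corollary 1(a) cannot be improved. Let $J$ be the $3\times3$ reversal matrix.

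**Example 1** The proof in [18] uses the inclusion $Y_k+\mu_k(D-A_{k+1}-E_k)\in\partial\|A_{k+1}\|_*$. Take $n=3$, $\Omega=\{0,\pm2\}$ and $\mu_0=2$, and let $D$ be symmetric Toeplitz with first row $(1,0,2)$. Then $A_1$ is symmetric Toeplitz with first row $(5/6,0,3/2)$, and $\partial\|A_1\|_*=\{J\}$. The matrix $\mu_0(D-A_1)$ is Toeplitz and $J$ is not, so the inclusion fails.

**Theorem 5** *Let $\{\mu_k\}$ be a positive sequence, fixed independently of the data, that violates one of the conditions in (2). Then there is a problem (1) with $n=3$ and a unique solution to which $\{A_k\}$ does not converge.*

*Proof* In the orthonormal basis $(1,0,-1)/\sqrt2$, $(1,0,1)/\sqrt2$, $(0,1,0)$,

$$\begin{pmatrix}x&y&z\\y&x'&y\\z&y&x\end{pmatrix}\quad\text{becomes}\quad(x-z)\oplus\begin{pmatrix}x+z&\sqrt2y\\\sqrt2y&x'\end{pmatrix}. \tag{18}$$

Let only the main diagonal be missing, and let $D$ be symmetric Toeplitz with first row $(0,\sqrt3,1)$. By (18),

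$$\|D+uI\|_*=|u-1|+\max\{|2u+1|,5\}.$$

So $M=D+I$ is the unique solution, and the problem is sharp with modulus $1/\sqrt3$. Note that $\|B_k-M\|\le\|A_k-M\|$ for $k\ge1$, by (6).

Suppose first that $\sum t_k<\infty$. Replace $D$ and $M$ by $\lambda D$ and $\lambda M$, with $\lambda>\sum t_k$. Then $d_0=\sqrt3\lambda$, while $\|B_k-B_0\|\le\sqrt3\sum_it_i$. So the iterates stay away from the solution.

For the other condition, return to $D$. It suffices to find $c>0$ such that, for all penalties and all $k$,

$$\|B_k-M\|+\|A_{k+1}-M\|\ge c\min\{1,t_k\}. \tag{19}$$

If there is no such $c$, there is a sequence of steps, possibly from different runs, along which the left side is $o(\min\{1,t\})$. Here $t=t_k$, and we write $A,X,G$ for $A_{k+1},X_{k+1},G_{k+1}$.

By induction, the matrix thresholded in Step 1 is symmetric Toeplitz. The matrices $X$ and $G$ are spectral functions of it, so they have the form (18). If a block of $X$ is nonsingular, the corresponding block of $G$ is its matrix sign.

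By (7), $X=A+s\operatorname{diag}(1,-2,1)$ for some $s$, and

$$G_{22}=\tfrac13\operatorname{tr}G+2s/t. \tag{20}$$

The $2\times2$ block of $X$ is

$$\begin{pmatrix}2+s&\sqrt6\\\sqrt6&1-2s\end{pmatrix}+o(1).$$

Its determinant is $-2s^2-3s-4+o(1+|s|)$, which is eventually negative. The corresponding block of $G$ then has trace zero, so the scalar block of $G$ equals $\operatorname{tr}G$.

By (6), $\frac13(\operatorname{tr}G)I=(B_k-B_{k+1})/t\to0$. Hence the scalar block of $X$ eventually vanishes, which means $s=A_{13}-A_{11}=o(\min\{1,t\})$. Now (20) gives $G_{22}\to0$. But $s\to0$ also implies that the $2\times2$ block of $G$ tends to

$$\operatorname{sign}\begin{pmatrix}2&\sqrt6\\\sqrt6&1\end{pmatrix}=\frac15\begin{pmatrix}1&2\sqrt6\\2\sqrt6&-1\end{pmatrix},$$

so $G_{22}\to-1/5$. This contradiction proves (19). □

Thus MALM, unlike ALM, needs unbounded penalties. By (19), averaging can cause an error of order $1/\mu_k$ even on a sharp problem.

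**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $3\mid n$, $N\ge1$ and $R>0$, and fix any positive $\mu_0,\dots,\mu_{N-1}$. Then some problem (1) of order $n$, with one missing diagonal, satisfies*

$$d_0\le R\qquad\text{and}\qquad\Delta_N\ge cR\sqrt{n/N}.$$

*Proof* *Step 1: the data for $n=3$.* The map $X\mapsto XJ$ preserves all three norms, commutes with $\mathcal D_t$, and turns diagonals into antidiagonals. We may therefore work with Hankel matrices, which are symmetric, and keep the notation $P_1,\mathcal V_1,\mathcal V_2$. Let $\mathcal V_2$ be spanned by $F=(e_1e_2^T+e_2e_1^T)/\sqrt2$. For small $\delta>0$ put

$$\Lambda=\begin{pmatrix}1&0&-3\delta^2\\0&-3\delta^2&3\delta\\-3\delta^2&3\delta&9\delta^4-3\end{pmatrix}\in\mathcal V_1,\qquad v=\begin{pmatrix}3\delta^3\\1\\\delta\end{pmatrix},\qquad Q=\frac{vv^T}{v^Tv}.$$

Then $\Lambda v=0$, and the other two eigenvalues of $\Lambda$ are close to $1$ and $-3$. Let $\Gamma$ be the matrix sign of $\Lambda$, with $\operatorname{sign}0=0$. Evaluation on the three eigenvectors shows that

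$$\Gamma=\frac{2\Lambda}{\|\Lambda\|_*}-\beta(I-Q),\qquad\beta=\frac{\operatorname{tr}\Lambda}{\|\Lambda\|_*}.$$

Put $\eta=\langle Q,F\rangle=3\sqrt2\delta^3/(v^Tv)>0$. The last display gives $\langle\Gamma,F\rangle=\beta\eta$.

As $\delta\to0$, we have $\eta\to0$, $\beta\to-1/2$, $P_1Q\to J/3$ and $\Gamma\to\operatorname{diag}(1,0,-1)$. So there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$,

$$\eta\le\tfrac12,\qquad-\tfrac23\le\beta<0,\qquad P_1Q\ne0,\qquad|\langle P_1Q,\Gamma\rangle|+\|P_1Q\|^2\le-\beta. \tag{21}$$

Let $\eta_0$ be the value of $\eta$ at $\delta_0$. By continuity, fix $\delta\le\delta_0$ with $\eta=\eta_0/\sqrt N$. For a large parameter $\omega$, take

$$D=\omega\Lambda+\lambda_0\frac{P_1Q}{\|P_1Q\|^2},\qquad\lambda_0=\frac{R\eta}2.$$

*Step 2: the limit $\omega\to\infty$.* Let $\operatorname{clip}$ denote projection onto $[-1,1]$. The eigenvalues of $\Lambda$ are simple. For fixed $t>0$ and $Z=\omega\Lambda+H$, first-order perturbation theory therefore gives

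$$\|Z\|_*-\omega\|\Lambda\|_*\to\langle\Gamma,H\rangle+|\langle Q,H\rangle|,\qquad\frac{Z-\mathcal D_t(Z)}t\to\Gamma+\operatorname{clip}\Big(\frac{\langle Q,H\rangle}t\Big)Q, \tag{22}$$

uniformly for bounded symmetric $H$.

Write $B_k=D+u_kF$. By (6), (22) and induction, $u_k$ and $Y_k$ have limits as $\omega\to\infty$ for each $k\le N$. Denote these limits by the same letters, and put $\lambda_k=\lambda_0+\eta u_k$. Then

$$\gamma_{k+1}=\operatorname{clip}\Big(\frac{\lambda_k}{t_k}+\langle Q,Y_k\rangle\Big),\qquad Y_{k+1}=P_1(\Gamma+\gamma_{k+1}Q),\qquad\lambda_{k+1}=\lambda_k-t_k\eta^2(\beta+\gamma_{k+1}).$$

By (21) and $Y_0=0$, we have $\langle Q,Y_k\rangle\le-\beta$ for all $k$. If $\lambda_k\ge0$, it follows that $\gamma_{k+1}\le\lambda_k/t_k-\beta$. Hence $\lambda_{k+1}\ge(1-\eta^2)\lambda_k$, whatever the value of $t_k$. Consequently

$$\lambda_N\ge(1-N\eta^2)\lambda_0\ge\tfrac34\lambda_0.$$

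By (22), the convex functions $u\mapsto\|D+uF\|_*-\omega\|\Lambda\|_*$ converge locally uniformly to a constant plus $\beta\lambda+|\lambda|$, where $\lambda=\lambda_0+\eta u$. This limit has the unique minimizer $u=-R/2$. By convexity, the minimizers and minimal values converge as well. Thus

$$d_0\to R/2,\qquad\Delta_N\to(1+\beta)\lambda_N\ge R\eta/8.$$

For large $\omega$ we obtain $d_0\le R$ and $\Delta_N\ge\eta_0R/(9\sqrt N)$.

*Step 3: $n=3m$.* Return to the Toeplitz form, and let $l$ be the missing diagonal of the $3\times3$ problem. Use the Toeplitz data $D\otimes I_m$, with only diagonal $lm$ missing. The map $X\mapsto X\otimes I_m$ identifies the two feasible sets and commutes with every step of Algorithm 1. It multiplies distances by $\sqrt m$ and nuclear norms by $m$. Applying the case $n=3$ with $R/\sqrt m$ in place of $R$ proves the theorem with $c=\eta_0/(9\sqrt3)$. □

## 5 Conclusion

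Diagonal averaging turns a step of ALM into a step for the function $\varphi_{1/\mu_k}$. For nondecreasing penalties this leads to the last-iterate bound (11) and, under (2), to convergence of the whole sequence. For penalties fixed in advance, neither condition in (2) can be dropped, and the best worst-case error is of order $R\sqrt{n/N}$ when $3\mid n$. The adaptive rule (3) always lies outside (2), but it converges linearly to a solution when the sharpness modulus exceeds its tolerance. The lower bound of Theorem 6 concerns MALM with penalties fixed in advance. It does not cover other algorithms, and whether a data-dependent penalty rule can beat it remains open.
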